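# Sharp Limits for Estimating the Bias Correction Term of the AIC in Non-Concave Penalized Gaussian Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed dimension and a fixed true parameter, the size of the active set consistently estimates the asymptotic bias term of the AIC for suitably tuned SCAD, MCP and Bridge estimators. We ask how well any statistic can estimate the exact bias term uniformly in the true parameter. We use the Gaussian linear model with known variance and $p\le n$ linearly independent, standardized regressors.

For the SCAD and the MCP, let $p$ be large and let the standardized tuning parameter $t$ exceed a constant multiple of $\sqrt{\log p}$. Over designs whose smallest eigenvalue exceeds the concavity of the penalty by at least $\delta>0$, the minimax error has exact order $\min(\sqrt p/\delta,\,pt)$.

For fixed $t$, and for the Bridge with $t\to\infty$, we find the exact eigenvalue threshold for an error of $o(pt)$ to be attainable over weakly correlated designs as $p\to\infty$. For the Bridge with $t\to\infty$, we also find the threshold over all designs of given cumulative coherence. It is $\sqrt{2\pi}$ divided by the jump of the thresholding rule.

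## 1. Introduction

The Bridge (Frank and Friedman 1993), the SCAD (Fan and Li 2001) and the MCP (Zhang 2010) produce sparse estimates while shrinking large coefficients only slightly. To choose their tuning parameter by the AIC, one adds to the training error an estimate of its bias. In Gaussian regression this bias term is the degrees of freedom of the fit.

Umezu and Ninomiya (2016) studied the tuning $\lambda_n=n^{(\gamma_0-2)/2}\lambda$. They proved that the size of the active set is consistent for the asymptotic bias when $\gamma_0\in(1,2)$ for the SCAD and the MCP, and when $\gamma_0\in(\gamma,1]$ for the Bridge with exponent $\gamma$. Their proof rests on variable selection consistency, with the dimension and the true parameter held fixed.

In fixed dimension, such results cannot be expected to be uniform. Leeb and Pötscher (2006) proved impossibility results for estimating the risk or the distribution of shrinkage estimators. When $p$ grows, however, errors can average out over coordinates, and there are several positive results:

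- Under convexity conditions, Stein's formula gives an unbiased estimator (Zou et al. 2007; Zhang 2010), whose variance can be bounded by a theorem of Bellec and Zhang (2021).
- Deledalle et al. (2013) gave a consistent risk estimator for hard thresholding in the orthogonal case.
- Tibshirani (2015) and Mikkelsen and Hansen (2018) derived formulas for the contribution of jumps.
- Sakata (2018) treated the SCAD and the MCP with random designs by message passing and the replica method.
- Oliveira et al. (2021) estimated without bias the risk of an arbitrary rule at an inflated noise level.

These works do not determine the best attainable error, or the point at which correlation among the regressors makes consistent estimation impossible.

The purpose of this paper is to determine both in the Gaussian linear model with known variance and a standardized design of full rank. Let $J$ be the Gram matrix, $t$ the tuning parameter in units of the standard error, and $\kappa$ the concavity of the SCAD or the MCP. Let $\chi$ be the largest value of the bias term in the one-dimensional problem.

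1. Consider the SCAD or the MCP with $p$ and $t/\sqrt{\log p}$ large. Over designs with $\lambda_{\min}(J)\ge\kappa+\delta$, the minimax error has order $\min(\sqrt p/\delta,pt)$ (Theorem 1). For the SCAD, every estimator can fail even when the objective is strictly convex and variable selection is consistent (Corollary 1).
2. Let $p\to\infty$, with $t$ fixed or, for the Bridge, $t\to\infty$. For weakly correlated designs, an explicit estimator has error $o(p\chi)$ if $\limsup\chi\{1-\lambda_{\min}(J)\}\le1$ (Theorem 2). The constant $1$ cannot be increased, whatever estimator is used (Theorem 3). This boundary lies strictly beyond that of convexity.
3. Consider the Bridge with $p,t\to\infty$, and let $\Delta$ be the jump of its thresholding rule. Over all designs of cumulative coherence at most $\rho$, the boundary for an error of $o(p\chi)$ is $\rho\Delta=\sqrt{2\pi}$ (Theorem 4).

Together these results cover every tuning rate considered by Umezu and Ninomiya (2016).

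Several of our tools are borrowed. The upper bound $\sqrt p/\delta$ follows directly from Bellec and Zhang (2021), so the new part of Theorem 1 is the matching lower bound. Our weak correlation condition is the mean-field condition of Basak and Mukherjee (2017) and Mukherjee and Sen (2021). The example in Theorem 3 is modelled on the random-field Curie–Weiss model, whose zero-temperature critical point (Schneider and Pytte 1977) corresponds to the constant $\sqrt{2\pi}$. Theorem 4 uses a cavity recursion in the spirit of Gamarnik et al. (2014).

Section 2 gives the model and two lemmas. Section 3 derives the minimax rate for the SCAD and the MCP. Section 4 treats weakly correlated designs, and Section 5 treats the Bridge under cumulative coherence. Section 6 concludes, and one lemma is proved in the Appendix.

## 2. Setting and assumptions

Let $y=X\beta^*+\varepsilon$ with $\varepsilon\sim{\rm N}(0,I_n)$. Throughout, $J=X^{\rm T}X/n$ is positive definite with unit diagonal. Put $\theta=\sqrt n\beta^*$, and let $z$ be $\sqrt n$ times the least squares estimator. Then $z$ is sufficient, and $z=\theta+J^{-1/2}Z$ with $Z\sim{\rm N}(0,I_p)$.

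We write $|u|$ for the Euclidean norm, $|u|_J^2=u^{\rm T}Ju$, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the $L^2$ norm of a random quantity. The letter $N$ denotes a scalar standard normal variable, with density $\phi$ and distribution function $\Phi$. Positive constants $c,C$ depend only on the shape of the penalty and on the bounds in the assumptions.

Unless stated otherwise, the rescaled estimator $\hat\theta=\sqrt n\hat\beta_\lambda$ attains
$$M(z)=\min_u\Big\{\tfrac12|z-u|_J^2+\sum_{j=1}^p\eta(u_j)\Big\}.$$
The penalty $\eta$ is even, $\eta(0)=0$, and for $u>0$ it is given as follows.

- SCAD: $\eta'(u)=\min\{t,\kappa(at-u)_+\}$, where $a>2$, $\kappa=1/(a-1)$ and $t=\sqrt n\lambda_n$.
- MCP: $\eta'(u)=\kappa(at-u)_+$, where $a>1$, $\kappa=1/a$ and $t=\sqrt n\lambda_n$.
- Bridge: $\eta(u)=t^{2-\gamma}u^\gamma$, where $0<\gamma<1$ and $t^{2-\gamma}=n^{1-\gamma/2}\lambda_n$.

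An AIC-type criterion has the form $|y-X\hat\beta_\lambda|^2+2\hat B$, where $\hat B$ estimates the exact bias term
$$B(\theta)={\rm E}[\varepsilon^{\rm T}X\hat\beta_\lambda]={\rm E}[(z-\theta)^{\rm T}J\hat\theta].$$
We study
$$R(J)=\inf_{\hat B}\sup_{\theta\in\mathbb R^p}\|\hat B-B(\theta)\|_2,$$
where the infimum is over all estimators, including randomized ones.

Section 3 covers the SCAD and the MCP with $\gamma_0\in(1,2)$, because then $t=\lambda n^{(\gamma_0-1)/2}\gg\sqrt{\log p}$. The other tuning rates of Umezu and Ninomiya (2016) are covered by the following condition.

**(T)** $p\to\infty$, and either $t$ is fixed, or the penalty is the Bridge and $t\to\infty$.

Let $T(x)$ and $Q(x)$ be the minimizer and the minimum of $(x-u)^2/2+\eta(u)$ over $u$. At a jump, $T$ may take either one-sided value. Scalar functions act on vectors coordinatewise. Define
$$S(x)=T(x)-x,\qquad b(m)=\frac{\rm d}{{\rm d}m}{\rm E}[T(m+N)],\qquad\chi=\sup_m b(m).$$
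For $J=I$ we have $B(\theta)=\sum_jb(\theta_j)$, so $p\chi$ is the natural scale of the bias term.

The explicit thresholding rules give the following facts (for the Bridge, see Marjanovic and Solo 2012). The function $T$ is nondecreasing. The function $S$ vanishes at infinity and has total variation at most $Ct$, so $|S|\le Ct$ and $|b''|\le Ct$. For the SCAD and the MCP, $T$ is $C$-Lipschitz. For the Bridge, $T$ vanishes on an interval $(-\tau,\tau)$ with $\tau\asymp t$, is $2$-Lipschitz on each side of it, and jumps at $\pm\tau$ by
$$\Delta=\{2(1-\gamma)\}^{1/(2-\gamma)}t.$$

**Lemma 1.**

(R1) Let $\hat\theta$ be any measurable coordinatewise minimizer, and put $e=\hat\theta+J(z-\hat\theta)$. Then
$$\hat\theta=T(e),\qquad J(\hat\theta-z)=S(e),\qquad B(\theta)=p+{\rm E}[(z-\theta)^{\rm T}S(e)].$$

(R2) The function $M(z)-|z|_J^2/2$ is concave. For the global minimizer, $\nabla M=-S(e)$ almost everywhere. In particular, $M$ is $Ct\sqrt p$-Lipschitz and $Q'=-S$.

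(R3) Under (T), $\chi\asymp t$ and $\liminf\chi>1$. For each $\epsilon>0$ there is $c_\epsilon>0$ such that, for large $n$, the average of $b$ over any interval of length at least $\epsilon$ is at most $(1-c_\epsilon)\chi$.

*Proof.* As a function of $u_j$ alone, the objective at $\hat\theta$ is $(e_j-u_j)^2/2+\eta(u_j)$ plus a constant. This gives (R1). The function $M(z)-|z|_J^2/2$ is a minimum of affine functions, so $\nabla M=J(z-\hat\theta)$ wherever $M$ is differentiable. This gives (R2).

For fixed $t$, the function $b-1=(S*\phi)'$ is analytic, integrable and not identically zero. It vanishes at infinity and has integral zero, so $\chi>1$. Its averages over intervals of length in $[\epsilon,2\epsilon]$ stay away from $\chi-1$ by compactness, and longer intervals can be divided into such intervals. For the Bridge with $t\to\infty$, (R3) follows from the uniform expansion
$$b(m)=\Delta\{\phi(m-\tau)+\phi(m+\tau)\}+O(1),\tag{1}$$
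which also gives $\chi\sim\Delta/\sqrt{2\pi}$. ∎

The next lemma supplies the lower bounds. Part (a) is Le Cam's two-point argument. Part (b) uses a change of measure as in Brown and Low (1996).

**Lemma 2.**

(a) Suppose that $|B(\theta)-B(\theta')|\ge A$ and $|\theta-\theta'|_J\le r$ for an integer $r\ge1$. The segment from $\theta$ to $\theta'$ contains two points such that every estimator satisfies ${\rm P}\{|\hat B-B|\ge A/(2r)\}>1/4$ at one of them. Hence $R(J)\ge A/(4r)$.

(b) Fix $\theta$ and let $g(v)={\rm E}[M(\theta+\sqrt vJ^{-1/2}Z)]$. For $0<h\le1/4$,
$$|g(1+2h)-2g(1+h)+g(1)|\le2h\exp(2ph^2)R(J).$$

*Proof.* For (a), divide the segment into $r$ equal parts. On one part, $B$ changes by at least $A/r$. The two error probabilities of any test between its endpoints sum to at least $2\Phi(-1/2)>1/2$.

For (b), give the parameter the prior $\pi_v={\rm N}(\theta,(v-1)J^{-1})$, where $1\le v\le1+2h$. Then $z\sim{\rm N}(\theta,vJ^{-1})$, and the conditional mean of the noise given $z$ is $(z-\theta)/v$. By (R1) and (R2), $\int B\,{\rm d}\pi_v=p-2g'(v)$.

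The likelihood ratio of this mixture against ${\rm N}(\theta,J^{-1})$ has second moment $\{1-(v-1)^2\}^{-p/2}\le\exp(4ph^2)$. Suppose that $\hat B$ has maximal error $R$. Its mean under the mixture is within $R$ of $\int B\,{\rm d}\pi_v$. By the Cauchy–Schwarz inequality, it is also within $R\exp(2ph^2)$ of $B(\theta)$. Thus $|g'(v)-g'(1)|\le R\exp(2ph^2)$, and integration proves (b). ∎

## 3. Minimax error for the SCAD and the MCP

### 3.1 Upper bound

Since $\eta\le Ct^2$, comparison with $u=z$ gives $|\hat\theta-z|_J\le Ct\sqrt p$. Therefore, for every design,
$$|B(\theta)-p|\le Cpt.\tag{2}$$

Suppose that $\lambda_{\min}(J)\ge\kappa+\delta$ with $\delta>0$. The function $\eta(u)+\kappa u^2/2$ is convex, and $J-\kappa I\succeq\delta J$. The optimality conditions at $z$ and $z'$ therefore give
$$\delta|\hat\theta-\hat\theta'|_J^2\le(\hat\theta-\hat\theta')^{\rm T}J(z-z').$$
Hence $f(Z)=J^{1/2}\hat\theta(\theta+J^{-1/2}Z)$ is $\delta^{-1}$-Lipschitz, and Stein's estimator ${\rm div}\,\hat\theta(z)={\rm div}f(Z)$ is unbiased for $B$. For Lipschitz $f$, Theorem 2.2 of Bellec and Zhang (2021) states that
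$${\rm V}[{\rm div}f(Z)]\le{\rm E}[{\rm tr}\{(\nabla f(Z))^2\}]+{\rm E}[|\nabla f(Z)Z|^2].$$
The right-hand side is at most $2p/\delta^2$, so $R(J)\le\sqrt{2p}/\delta$.

### 3.2 A least favorable design

Let $K$ be a large constant. In this subsection and the next we assume
$$p\ge K^2,\qquad t\ge K\sqrt{\log p},\qquad\frac K{t\sqrt p}\le\delta\le\frac1K.\tag{3}$$
Until $K$ is fixed, $c$ and $C$ do not depend on it. We take $p=2k$. For odd $p$, one appends an orthogonal regressor with coefficient zero, which adds a constant to $B$.

The design arranges the coordinates in pairs and ties the pair means together. Their common level is then very sensitive to $\theta$, and this level determines how much noise is fitted within each pair.

Index the coordinates by $(i,\pm)$ for $i=1,\dots,k$, and let a bar denote an average over $i$. For $x\in\mathbb R^p$, put $m_i=(x_{i+}+x_{i-})/2$, and define an orthogonal projection by $(\Pi x)_{i\pm}=m_i-\bar m$. Set
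$$J=(\kappa+\delta)I+q\Pi,\qquad q=\frac{2k(1-\kappa-\delta)}{k-1}\in[1-\kappa,4].$$
This matrix has unit diagonal and eigenvalues in $[\kappa+\delta,5]$.

We use parameters of the form $\theta=\{at-\mu/(\kappa+\delta)\}\mathbf 1$. Put $x=at\mathbf 1-\hat\theta$ and $\xi=J(\theta-z)\sim{\rm N}(0,J)$. Then $B={\rm E}[\xi^{\rm T}x]$, and $x$ minimizes
$$\frac\delta2|x|^2+\frac q2|\Pi x|^2+\sum_j\psi(x_j)-(\mu\mathbf 1+\xi)^{\rm T}x,$$
where $\psi(u)=\kappa u^2/2+\eta(at-u)-\eta(at)$. The function $\psi$ is convex. It equals $\kappa u^2/2$ for $u\le0$, and it vanishes on $[0,L]$ with $L=t/\kappa$.

Let $\varphi$ be the inverse of $u\mapsto\delta u+\partial\psi(u)$. It is nondecreasing and $\delta^{-1}$-Lipschitz, with
$$\varphi(u)=\frac u{\kappa+\delta}\quad(u\le0),\qquad\varphi(u)=\frac u\delta\quad(0\le u\le\delta L).$$
Write $\xi_{i\pm}=\nu_i\pm d_i$. The $d_i$ are independent ${\rm N}(0,(\kappa+\delta)/2)$ variables, ${\rm V}[\nu_i]\le1$, and ${\rm V}[\bar\nu]\le1/p$. The optimality conditions are
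$$x_{i\pm}=\varphi(u_i\pm d_i),\qquad u_i=\mu+\nu_i-q(m_i-\bar m).\tag{4}$$

We shall compare (4) with a single pair whose mean is held at $s\in(0,L/4]$. Let $H_s(d)$ solve
$$\varphi(H+d)+\varphi(H-d)=2s,\qquad|H-\delta s|\le|d|,$$
and put $D_s(d)=\varphi(H_s(d)+|d|)-s$. A solution exists because $\varphi(\delta s)=s$. Both terms of the equation are nondecreasing in $s$, so $D_s(d)$ is $1$-Lipschitz in $s$.

For $|d|\le t/4$ we take, with $\omega=\kappa/(\kappa+2\delta)$,
$$H_s(d)=\delta s-\omega(|d|-\delta s)_+,\qquad D_s(d)=\frac{|d|-\omega(|d|-\delta s)_+}\delta.\tag{5}$$
This is immediate for $|d|\le\delta s$. For $|d|>\delta s$, the two values of $\varphi$ are $-r$ and $2s+r\le L$, where $r=2(|d|-\delta s)/(\kappa+2\delta)$. For $|d|>t/4$ we take the smallest solution.

### 3.3 Lower bound

Let $\ell=\min(L/8,1/\delta)$. By (3), $\delta\ell\sqrt p\ge K/8$. For $s\in\{\ell,2\ell\}$, choose $\mu=\mu_s={\rm E}[H_s(d_1)]$ and denote the resulting parameter by $\theta_s$. We first show that the pair means $m_i$ are close to $s$.

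Put $H_i=H_s(d_i)$, $v_i=m_i-s$ and $\zeta_i=\mu_s+\nu_i-H_i$. Then $|\zeta_i|\le|\nu_i|+|d_i|+1$ and $\|\bar\zeta\|_2\le C/\sqrt p$. By (4),
$$u_i-H_i=\zeta_i-q(v_i-\bar v),\qquad v_i=c_i(u_i-H_i)$$
for some random $c_i\in[0,1/\delta]$. With $w_i=1/(1+qc_i)\in[\delta/5,1]$, these equations give
$$u_i-H_i=w_i(\zeta_i+q\bar v),\qquad qv_i=(1-w_i)(\zeta_i+q\bar v).$$
The average of $u_i-H_i$ is $\bar\zeta$, so $q\bar v\,\bar w=\bar\zeta-\overline{w\zeta}$. Consequently, for every $A>0$,
$$q|v_i|\le|\zeta_i|+A+\frac5\delta\Big\{|\bar\zeta|+\overline{(|\zeta|-A)_+}\Big\}.$$
Take $A=C\sqrt{\log(1/\delta)}$, so that $\|(|\zeta_i|-A)_+\|_2\le\delta$. We obtain
$$\|v_i\|_2\le C\Big\{\sqrt{\log(1/\delta)}+\frac1{\delta\sqrt p}\Big\}\le\epsilon_K\ell,$$
where $\epsilon_K\to0$ as $K\to\infty$. The last inequality uses $\delta\le1/K$ when $\ell=1/\delta$, and $\log(1/\delta)\le\log t+\log p$ when $\ell=L/8$.

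The two differences $x_{i\pm}-\varphi(H_i\pm d_i)$ have the same sign and sum to $2v_i$. Hence
$$\big|B(\theta_s)-p\,{\rm E}[|d_1|D_s(d_1)]\big|\le2\epsilon_Kp\ell.$$
By (5), $D_{2\ell}(d)-D_\ell(d)$ is nonnegative for $|d|\le t/4$, and it equals $\omega\ell$ for $2\le|d|\le t/4$. Elsewhere it is at least $-\ell$. Since ${\rm E}[|d_1|;|d_1|>t/4]\le\exp(-t^2/16)$, a sufficiently large $K$ gives
$$B(\theta_{2\ell})-B(\theta_\ell)\ge cp\ell.$$

On the other hand, (5) and $|H_s(d)-\delta s|\le|d|$ give
$$|\mu_{2\ell}-\mu_\ell|\le2\delta\ell+2\exp(-t^2/16)\le4\delta\ell.$$
Thus $|\theta_{2\ell}-\theta_\ell|_J\le C\delta\ell\sqrt p$. Lemma 2(a) now yields $R(J)\ge c\sqrt p/\delta$ under (3).

Two ranges of $\delta$ remain. If $\delta<K/(t\sqrt p)$, we use the design with margin $K/(t\sqrt p)$, for which $R(J)\ge cpt$.

If $\delta>1/K$, we use $J=I$. The slope of $T$ is $1/(1-\kappa)$ on an interval of length of order $t$ to the left of $at$, and it is $1$ to the right. Hence $b(at-1)-b(at+1)\ge c$ for large $t$. Lemma 2(a), applied to $(at\pm1)\mathbf 1$, gives $R(I)\ge c\sqrt p$.

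We have proved the following theorem.

**Theorem 1 (Minimax rate).** For the SCAD or the MCP, there are constants $c,C,K>0$, depending only on $a$, with the following property. If $p\ge K^2$, $t\ge K\sqrt{\log p}$ and $\delta\le1-\kappa$, then
$$c\min\Big(\frac{\sqrt p}\delta,\,pt\Big)\le\sup_{J:\ \lambda_{\min}(J)\ge\kappa+\delta}R(J)\le C\min\Big(\frac{\sqrt p}\delta,\,pt\Big).$$
Here $\sqrt p/\delta$ is read as $\infty$ when $\delta\le0$. The lower bound is attained by designs with eigenvalues in $(\kappa,5]$.

In this regime, an error of $o(p)$ is attainable over the class if and only if $\delta\sqrt p\to\infty$. Stein's estimator has the optimal worst-case order for $\delta\ge1/(t\sqrt p)$. Below that margin, no estimator improves in order on the constant $\hat B=p$.

### 3.4 Variable selection consistency

For the SCAD, the above example does not rely on selection errors. On the segment from $\theta_\ell$ to $\theta_{2\ell}$ we have $|\mu|\le3$, so all paired coefficients are nonzero. Let $U=3+\max_j|\xi_j|$. If $t/\sqrt{\log p}\to\infty$, then $3U<\kappa t$ with probability tending to one. We work on this event.

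By (4), any pair with $m_i\ge\bar m$ has $u_i\pm d_i\le U$. Such a pair exists, so $\bar m\le\varphi(U)$.

Suppose that a coordinate of pair $i$ is estimated as zero, so that its value of $x$ is $at$. For the SCAD, the left derivative of $\psi$ at $at$ is $\kappa t$. One of $u_i\pm d_i$ is therefore at least $\kappa t$, and both exceed $U$. It follows that $m_i\ge\varphi(U)\ge\bar m$, which contradicts the preceding paragraph.

Taking $\delta=K/(t\sqrt p)$ and using (2) and Lemma 2(a), we obtain the following.

**Corollary 1 (Consistent selection without consistent correction).** Consider the SCAD with $p\to\infty$ and $t/\sqrt{\log p}\to\infty$. There are designs with a strictly convex objective, and two sequences of parameters, with the following properties. At both sequences, the true model is selected with probability tending to one. For large $n$, every estimator satisfies ${\rm P}(|\hat B-B|>c|B|)>1/4$ at one of the two parameters.

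## 4. Information criterion without convexity

This section concerns all three penalties under (T). Put $W=I-J$, and consider the following conditions.

**(C1)** $t\|W\|=O(1)$ and $t^2\,{\rm tr}(W^2)=o(p)$.

**(C2)** $\limsup\chi\{1-\lambda_{\min}(J)\}\le1$.

We call designs satisfying (C1) weakly correlated.

### 4.1 A consistent bias correction

Let $\hat\theta$ be any measurable coordinatewise minimizer, and let $B$ be its bias term. For fixed $h\in(0,1)$, define
$$\hat B_h=\sum_{j=1}^pb_h(e_j),\qquad b_h(x)=\frac{\rm d}{{\rm d}x}{\rm E}[T(x+hN)].$$
This applies kernel smoothing, as used by Deledalle et al. (2013), to the vector $e$ of (R1). We assume (C1) and (C2) and evaluate the error along an arbitrary sequence of parameters $\theta$.

By (R3) and (C2), $\|J^{-1}\|=O(1)$. Hence $\|z-\theta-Z\|_2=o(\sqrt p)$ by (C1). By (R1),
$$e=z+x,\qquad x=J^{-1}WS(e),\qquad|x|\le C\sqrt p.$$
Let $\bar S(m)={\rm E}[S(m+N)]$, so that $\bar S'=b-1$. Brouwer's theorem gives a deterministic $x^0$ with $x^0=J^{-1}W\bar S(\theta+x^0)$. We shall show that $x$ is close to $x^0$.

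*Step 1: a uniform law of large numbers.* Put $\epsilon_n^3=\{1+t^2{\rm tr}(W^2)\}/p$. Let $\Pi$ now be the projection onto the eigenvectors of $tW$ whose eigenvalues exceed $\epsilon_n$ in absolute value. Its rank is at most $\epsilon_np$, and $|x-\Pi x|\le C\epsilon_n\sqrt p$.

Let $\mathcal N$ consist of $x^0$ and an $\epsilon_n\sqrt p$-net of the ball of radius $C\sqrt p$ in the range of $\Pi$. We can take $\log|\mathcal N|=o(p)$. For $v\in\mathcal N$, write $e^v=\theta+v+Z$.

For any random $v\in\mathcal N$, we claim that
$$|e-e^v|=o_{\rm p}(\sqrt p)\quad\Longrightarrow\quad|S(e)-S(e^v)|=o_{\rm p}(t\sqrt p).\tag{6}$$
Fix $\epsilon\in(0,1)$. By Hoeffding's inequality and a union bound, with probability tending to one each $e^v$ has at most $3\epsilon p$ coordinates within $\epsilon$ of a jump of $S$. Only $o_{\rm p}(p)$ coordinates have $|e_j-e_j^v|>\epsilon$. At all other coordinates, $|S(e_j)-S(e_j^v)|\le C\epsilon$. Thus $|S(e)-S(e^v)|^2\le\{C\epsilon+o_{\rm p}(1)\}t^2p$, which proves (6).

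Apply Hoeffding's inequality again, with a union bound over $\mathcal N$ and a $1/2$-net of the unit sphere in the range of $\Pi$. This gives
$$\max_{v\in\mathcal N}|\Pi\{S(e^v)-\bar S(\theta+v)\}|=o_{\rm p}(t\sqrt p).$$
Let $r=S(e)-\bar S(\theta+x)$, and take $v$ nearest to $x$. Since $\bar S$ is $\chi$-Lipschitz, the last display and (6) give $|\Pi r|=o_{\rm p}(t\sqrt p)$. Therefore
$$|Wr|\le\|W\||\Pi r|+\epsilon_n|r|/t=o_{\rm p}(\sqrt p).\tag{7}$$

*Step 2: stability.* We have $x=W\{x+S(e)\}$ and $x^0=W\{x^0+\bar S(\theta+x^0)\}$. Hence $d=x-x^0$ satisfies
$$d=WDd+Wr.\tag{8}$$
Here $D$ is diagonal, and $D_j\in[0,\chi]$ is the average of $b$ between $\theta_j+x_j^0$ and $\theta_j+x_j$.

Take the inner product of (8) with $Dd$. Using $\lambda_{\max}(W)\le\{1+o(1)\}/\chi$, $|d|\le C\sqrt p$ and (7), we obtain
$$\sum_jD_j(1-D_j/\chi)d_j^2=o_{\rm p}(\chi p).$$
By (R3), $1-D_j/\chi\ge c_\epsilon$ whenever $|d_j|\ge\epsilon$. Thus $\sum_jD_jd_j^2\le\{\epsilon^2+o_{\rm p}(1)\}\chi p$ for every $\epsilon>0$. It follows that $|Dd|=o_{\rm p}(\chi\sqrt p)$, and then (8) gives $|d|=o_{\rm p}(\sqrt p)$.

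*Step 3: the bias term.* Write $e^0=\theta+x^0+Z$. Step 2, (6) and bounded convergence give
$$\|e-e^0\|_2=o(\sqrt p),\qquad\|S(e)-S(e^0)\|_2=o(t\sqrt p).$$
By (R1),
$$B(\theta)=p+{\rm E}[Z^{\rm T}S(e^0)]+o(pt)=\sum_jb(\theta_j+x_j^0)+o(pt).$$
The function $b_h$ is $Ct/h^2$-Lipschitz, so $\|\hat B_h-\sum_jb_h(e_j^0)\|_2=o(pt)$. The last sum has independent terms and variance $O(pt^2)$. Finally,
$${\rm E}[b_h(m+N)]={\rm E}[b(m+hN)]=b(m)+O(th^2).$$
Since the sequence of parameters was arbitrary, we have the following theorem.

**Theorem 2 (Consistency up to the threshold).** Under (T), (C1) and (C2), for any measurable coordinatewise minimizer and every fixed $h\in(0,1)$,
$$\limsup_{n\to\infty}\ \sup_\theta\frac{\|\hat B_h-B(\theta)\|_2}{p\chi}\le Ch^2.$$
If $h\to0$ sufficiently slowly, the error is $o(p\chi)$ uniformly in $\theta$. In particular, $R(J)=o(p\chi)$.

For the SCAD and the MCP, $\chi<\sup T'=1/(1-\kappa)$. The threshold $1-1/\chi$ is therefore strictly below the convexity boundary $\kappa$. For example, the MCP with $a=3$ and $t=1$ has $1-1/\chi\approx0.20$, whereas $\kappa=1/3$.

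### 4.2 Sharpness of the threshold

We now show that (C2) cannot be weakened. Consider the equicorrelated design
$$J=I-\frac\rho{p-1}(\mathbf 1\mathbf 1^{\rm T}-I),\qquad\rho\chi\to c_*\in(1,\infty),\qquad\limsup\rho<1.\tag{9}$$
It satisfies (C1), and $\lambda_{\min}(J)=1-\rho$. Put $\alpha=\rho/(1-\rho)\asymp1/t$, and fix a constant $C_0\ge\alpha\sup|S|$.

*Step 1: reduction to one variable.* Let $M_0$ be defined as $M$, with $J_0=I-\rho\mathbf 1\mathbf 1^{\rm T}/p$ in place of $J$. The identity $r^{\rm T}J_0r=\min_x\{px^2/\alpha+|r+x\mathbf 1|^2\}$ gives
$$\frac\alpha pM_0(z)=\min_{x\in\mathbb R}\Big\{\frac{x^2}2+\frac\alpha p\sum_jQ(z_j+x)\Big\}.$$
A minimizer has $|x|\le C_0$, so the residuals $z_j-T(z_j+x)$ are $O(t)$. Since $0\preceq J-J_0\preceq\rho I/(p-1)$, it follows that $0\le M-M_0\le Ct$. Also, (R2) shows that replacing $J^{-1/2}Z$ by $Z$ changes the function $g$ of Lemma 2 by $O(t\sqrt p)$.

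Take $\theta_j=m_j+u$, where $m_j$ and $u$ will be chosen below. Define
$$\Lambda_u(x,v)=\frac{(x-u)^2}2+\frac\alpha p\sum_j{\rm E}[Q(m_j+x+\sqrt vN)],\qquad V(v)=\min_x\Lambda_u(x,v).$$
Let $Y(x)$ be the centered version of $(\alpha/p)\sum_jQ(m_j+x+\sqrt vZ_j)$. Since $\alpha Q$ is $C_0$-Lipschitz, both $Y(x)$ and $Y'(x)$ have variance $O(1/p)$. Integrating $Y'$ gives ${\rm E}[\sup_{|x-u|\le C_0}|Y(x)|]=O(p^{-1/2})$. Therefore
$$|\alpha g(v)/p-V(v)|\le C_1/\sqrt p\qquad(1\le v\le2),\tag{10}$$
where $C_1$ does not depend on $u$ or on the $m_j$.

*Step 2: two minimizers with different curvatures.* Let $m_0=0$ if $t$ is fixed, and $m_0=\tau$ otherwise. The functions $\alpha\{1-b(m_0+x)\}$ converge locally uniformly to a smooth integrable function $F$ that vanishes at infinity.

We have $\min F<-1$. For fixed $t$, this holds because $\alpha(\chi-1)>1$ is equivalent to $\rho\chi>1$. For $t\to\infty$, (1) gives $F(x)=-c_*\exp(-x^2/2)$.

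Choose $y_1<y_2$ with $1+F<0$ on $[y_1,y_2]$, and put
$$\mathcal K=\{(x_1,x_2):x_1\le y_1,\ x_2\ge y_2,\ x_2-x_1\le2C_0\},$$
$$\mathcal L_{x_1,x_2}f=\Big(\int_{x_1}^{x_2}f(x)\,{\rm d}x,\ \int_{x_1}^{x_2}xf(x)\,{\rm d}x,\ f(x_2)-f(x_1)\Big).$$

**Lemma 3.** There are finite convex combinations $\tilde F$ of translates of $F$, arbitrarily close to $F$ in the supremum norm, such that $\mathcal L_{x_1,x_2}(1+\tilde F)\ne0$ for all $(x_1,x_2)\in\mathcal K$.

The proof is in the Appendix. Choose such an $\tilde F$ with $1+\tilde F<0$ on $[y_1,y_2]$. By compactness, $|\mathcal L_{x_1,x_2}(1+\tilde F)|\ge2c_0>0$ on $\mathcal K$.

Let the numbers $m_j-m_0$ run over the shifts in $\tilde F$, with frequencies converging to their weights. Put $h=32C_1/(c_0\sqrt p)$. Then $f_n=\partial_x^2\Lambda_u(\cdot,1+h)$ does not depend on $u$, and it converges locally uniformly to $1+\tilde F$.

For large $n$, no minimizer of $\Lambda_u(\cdot,1+h)$ lies in $[y_1,y_2]$, and every minimizer is within $C_0$ of $u$. The values of $u$ with a minimizer to the left of this interval form a nonempty closed set. So do the values with a minimizer to the right. These two sets cover $\mathbb R$, so they intersect.

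Fix $u$ in the intersection. It has two minimizers with $(x_1,x_2)\in\mathcal K$. At these points, the values of $\Lambda_u(\cdot,1+h)$ agree and its derivatives vanish. Hence the first two components of $\mathcal L_{x_1,x_2}f_n$ are zero, and for large $n$,
$$|f_n(x_2)-f_n(x_1)|\ge c_0.$$

*Step 3: the second difference.* The heat equation gives $\partial_v\Lambda_u=(\partial_x^2\Lambda_u-1)/2$. It also gives $|\partial_v^2\Lambda_u|\le\alpha\sup|b''|\le C$ for $v\ge1$.

Bound $V(1+2h)$ from above by using the minimizer with the smaller value of $f_n$, and bound $V(1)$ by using the other. This gives
$$V(1+2h)-2V(1+h)+V(1)\le-c_0h/2+Ch^2.$$
The errors in (10) contribute at most $4C_1/\sqrt p=c_0h/8$. For large $n$, therefore,
$$|g(1+2h)-2g(1+h)+g(1)|\ge c_0hp/(4\alpha).$$
Since $ph^2$ is constant and $1/\alpha\asymp\chi$, Lemma 2(b) gives the following theorem.

**Theorem 3 (Impossibility beyond the threshold).** Under (T), for the global minimizer and the design (9),
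$$\liminf_{n\to\infty}\frac{R(J)}{p\chi}>0.$$

## 5. Coherence threshold for the Bridge estimator

For the Bridge with $p,t\to\infty$, condition (C1) can be removed if correlation is measured by the cumulative coherence
$${\rm coh}(J)=\max_j\sum_{k\ne j}|J_{jk}|.$$
Suppose that ${\rm coh}(J)\le\rho$ and $\limsup\rho\Delta<\sqrt{2\pi}$. Fix $\sigma_0<1$ with $\limsup\rho\Delta<\sigma_0\sqrt{2\pi}$. By (R1) and (R2), the function
$$\Psi(\sigma)=p\sigma^2/2-{\rm E}[M(\theta+\sigma J^{-1/2}Z)]$$
is convex, and $\Psi'(1)=B(\theta)$. We shall approximate it by a function with second derivative $O(pt)$. All bounds are uniform in $J$, $\theta$ and $\sigma\in[\sigma_0,2]$.

*Step 1: reduction to binary variables.* By changing the signs of regressors, we may assume $\theta_j\ge0$. Since $\|W\|\le\rho=O(1/t)$, replacing $J^{-1/2}Z$ by $J^{-1}Z$ changes $\Psi$ by $O(p)$. In this step we therefore take $z=\theta+\sigma J^{-1}Z$. From $e-z=J^{-1}WS(e)$ and the bound on the row sums of $W$, we have $|e_j-z_j|\le C$.

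Let $\mathcal I=\{j:|\theta_j-\tau|\le t^{1/3}\}$. For $\omega\in\{0,1\}^{\mathcal I}$, put $u_j^\omega=\Delta\omega_j$ for $j\in\mathcal I$, and $u_j^\omega=T(\theta_j)$ otherwise. Thus $u_j^\omega$ is a value of $T(m_j)$, where $m_j=\tau$ on $\mathcal I$ and $m_j=\theta_j$ elsewhere.

Write $G(u)$ for the objective defining $M(z)$. Expanding the quadratic form gives
$$G(u)-G(\hat\theta)=\sum_j\Big\{\frac{(e_j-u_j)^2}2+\eta(u_j)-Q(e_j)\Big\}-\frac12(u-\hat\theta)^{\rm T}W(u-\hat\theta).$$
Take $u=u^\omega$ with $\omega_j=1\{\hat\theta_j\ne0\}$. Since $u_j$ is optimal at $m_j$, the $j$-th summand is at most $|e_j-m_j||\hat\theta_j-u_j|$.

If $|z_j-\theta_j|\le t^{1/3}/2$, then for large $n$, $\hat\theta_j$ and $u_j$ lie on the same branch of $T$, and both factors are $O(t^{1/3})$. The complementary event has probability at most $2\exp(-ct^{2/3})$, and on it both factors are at most $C(t+|z_j-\theta_j|)$. Hence
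$$0\le{\rm E}[\min_\omega G(u^\omega)]-{\rm E}[M(z)]\le Cpt^{2/3}.$$

For $A\subset\mathcal I$ and $x\in\mathbb R^A$, define
$$F_A(x)=\frac1t\log\sum_{\omega\in\{0,1\}^A}\exp\Big\{t\Big(x^{\rm T}\omega+\frac\Delta2\omega^{\rm T}W_{AA}\omega\Big)\Big\}.$$
This differs from the corresponding maximum by at most $p/t$. Expanding $G(u^\omega)$ and using $\omega_j^2=\omega_j$, we obtain
$$\Psi(\sigma)={\rm const}+\Delta\,{\rm E}[F_{\mathcal I}(r+\sigma Z_{\mathcal I})]+O(pt^{2/3}).\tag{11}$$
The constant and the vector $r$ are deterministic and do not depend on $\sigma$.

*Step 2: the cavity recursion.* For $j\in A$, let $W_j=(W_{jl})_{l\in A\setminus j}$ and
$$\Gamma_j=F_{A\setminus j}(x_{-j}+\Delta W_j)-F_{A\setminus j}(x_{-j}).$$
Then $\partial_jF_A=[1+\exp\{-t(x_j+\Gamma_j)\}]^{-1}$, and $\Gamma_j$ does not depend on $x_j$. Thus $\partial_j^2F_A$ is a probability density in $x_j$. For $k\ne j$,
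$$\partial_k\partial_jF_A=(\partial_j^2F_A)\,\partial_k\Gamma_j,$$
$$\partial_k\Gamma_j=\Delta\sum_{l\in A\setminus j}W_{jl}\int_0^1\partial_l\partial_kF_{A\setminus j}(x_{-j}+s\Delta W_j)\,{\rm d}s.$$

Let $U$ be the supremum of ${\rm E}[\sum_k|\partial_j\partial_kF_A(r+\sigma Z_A)|]$ over all $A$, $j$ and $r$. It is finite, because the second derivatives are bounded by $t$. The last display gives ${\rm E}[\sum_k|\partial_k\Gamma_j|]\le\rho\Delta U$. Integrating over $Z_j$ first, we obtain
$$U\le\frac{1+\rho\Delta U}{\sigma\sqrt{2\pi}}.$$
Hence $U\le C$ for $\sigma\ge\sigma_0$ and large $n$.

Since $x^2\phi(x)$ is bounded, the same integration gives
$$0\le\frac{{\rm d}^2}{{\rm d}\sigma^2}{\rm E}[F_{\mathcal I}(r+\sigma Z_{\mathcal I})]\le\sum_j{\rm E}\Big[Z_j^2\sum_k|\partial_j\partial_kF_{\mathcal I}|\Big]\le Cp.\tag{12}$$

*Step 3: the estimator.* Return to the observed $z$, and let $Z'$ be an independent standard normal vector. For fixed $0<h<1-\sigma_0$, put
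$$\check B_h=p\Big(1+\frac h2\Big)+\frac{M(z)-M(z+\sqrt{2h+h^2}\,J^{-1/2}Z')}h.$$
Its mean is $\{\Psi(1+h)-\Psi(1)\}/h$. By (R2) and the Gaussian Poincaré inequality, its standard deviation is at most $Ct\sqrt p/h$. Convexity, (11) and (12) give
$$0\le{\rm E}[\check B_h]-B(\theta)\le\frac{\Psi(1+h)-2\Psi(1)+\Psi(1-h)}h\le Cpt\Big(h+\frac1{ht^{1/3}}\Big).$$
Letting $h\to0$ slowly makes the error $o(pt)$.

Conversely, the design (9) has cumulative coherence $\rho$, and $\chi\sim\Delta/\sqrt{2\pi}$. Theorem 3, applied with a smaller $\rho$ if necessary, completes the proof of the following theorem.

**Theorem 4 (Coherence threshold).** For the global Bridge estimator with $p\to\infty$ and $t\to\infty$, the quantity
$$\sup_{J:\ {\rm coh}(J)\le\rho}\frac{R(J)}{p\chi}$$
tends to zero if $\limsup\rho\Delta<\sqrt{2\pi}$. It is bounded away from zero for large $n$ if $\liminf\rho\Delta>\sqrt{2\pi}$.

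With the tuning of Umezu and Ninomiya (2016), the critical coherence is
$$\sqrt{2\pi}\,\{2(1-\gamma)\lambda n^{(\gamma_0-\gamma)/2}\}^{-1/(2-\gamma)},$$
which tends to zero. Asymptotic orthogonality of the design is therefore not enough for a uniformly consistent bias correction.

## 6. Conclusion and future works

We have determined how far consistency of the AIC bias correction extends when it must hold uniformly and the dimension grows. For the SCAD and the MCP with oracle tuning, the best worst-case error is governed by the convexity margin. For fixed $t$ and for the Bridge, the boundary in the design classes above is governed by $\chi$, the largest one-dimensional bias term. The lower bounds apply to every estimator of $B$, including those based on resampling.

Our results do not contradict the pointwise theorems of Umezu and Ninomiya (2016). The least favorable parameters here vary with $n$ and have many coefficients on the scale of the threshold. The results also concern the expected bias at a given tuning parameter, and they do not by themselves bound the loss of a selected model.

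We have not settled the critical case $\rho\Delta\to\sqrt{2\pi}$ in Theorem 4. Nor have we determined the eigenvalue threshold under (T) when (C1) is dropped. Matching upper bounds for other generalized linear models, and for $p>n$, remain to be found.

## Appendix. Proof of Lemma 3

Fix $x_1<x_2$. We first show that the vectors $\mathcal L_{x_1,x_2}\{F(\cdot+s)-F\}$, for $s\in\mathbb R$, span $\mathbb R^3$.

Otherwise there is a nonzero signed measure $\pi$ on $[x_1,x_2]$ such that $\int F(x+s)\,\pi({\rm d}x)$ is constant in $s$. The constant is zero, because $F$ vanishes at infinity. The Fourier transform of $\pi$ is entire and not identically zero, so its zeros are isolated. The Fourier transform of $F$ must then vanish identically, which contradicts $\min F<-1$.

Spanning is an open condition in $(x_1,x_2)$. By compactness, finitely many shifts $s_1,\dots,s_k$ suffice on an open set $\mathcal U\supset\mathcal K$. For $w\in\mathbb R^k$, put
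$$F_w=F+\sum_{i=1}^kw_i\{F(\cdot+s_i)-F\}.$$
The map $(x_1,x_2,w)\mapsto\mathcal L_{x_1,x_2}(1+F_w)$ is a smooth submersion from $\mathcal U\times\mathbb R^k$ to $\mathbb R^3$. Its zero set is empty or a manifold of dimension $k-1$, so its projection to $\mathbb R^k$ has Lebesgue measure zero. Any $w$ outside this projection, with sufficiently small positive entries, gives the required $\tilde F=F_w$. ∎
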